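# Statistical Inference for Moment-Adjusted Stochastic Gradients in High Dimensions via a Studentized Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-adjusted stochastic gradient descent whitens each mini-batch gradient by the inverse root of the gradient covariance. Its inference theory assumes that this covariance is known and that the dimension is fixed. We remove both restrictions by proving a central limit theorem for the mean of $n$ vectors in $\mathbb R^p$, whitened by their own sample covariance. If the standardized noise satisfies a log-Sobolev inequality and has a Lipschitz score, the whole whitened vector is within Hellinger distance $O(\sqrt{p/n})$ of an explicit Gaussian law. This holds at every bounded signal level, with a constant polylogarithmic in the condition number, and the rate is optimal. Gaussian inference is therefore valid up to $p=o(n)$, although the error from estimating the covariance stops being negligible at $p\asymp\sqrt n$. For $T$ steps of the fully empirical algorithm, convex or not, we obtain a path approximation under the sharp condition $Tp=o(n)$. The isotropic Langevin approximation fails earlier, at $p\asymp n^{2/3}$.

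## 1 Introduction

Consider a population landscape $L(\theta)=\mathbb E\,\ell(\theta,\mathbf z)$ on $\mathbb R^p$, and write
$$b(\theta)=\nabla L(\theta),\qquad V(\theta)=\{\operatorname{Cov}\nabla_\theta\ell(\theta,\mathbf z)\}^{1/2}.$$
Liang and Su (2019) proposed MasGrad, the iteration $\theta_{t+1}=\theta_t-\eta V(\theta_t)^{-1}\widehat b(\theta_t)$, where $\widehat b$ averages the gradients of $n$ fresh observations. They proved that its first $T$ iterates are within total variation distance $O(\sqrt{T/n})$ of a discretized Langevin diffusion with isotropic noise. The same adjustment improves the conditioning of the optimization problem.

This theory has two restrictions. First, $V$ must be known. In their Section 8, Liang and Su leave open the case where it is estimated from the same mini-batch. Second, the dimension is fixed, or at most $o(\log n/\log\log n)$, whereas their optimization guarantee needs only a batch size linear in $p$. We show that a batch size linear in $p$ also suffices for inference with the estimated matrix.

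### 1.1 Motivation

Let $\widehat V$ be the symmetric root of the sample covariance of the mini-batch gradients. *Empirical MasGrad* is
$$\theta_{t+1}=\theta_t-\frac{\eta}{\sqrt n}M(\theta_t),\qquad M=\sqrt n\,\widehat V^{-1}\widehat b. \tag{1}$$
Fix $\theta$ and write the gradients as $b+VX_i$, with $\mathbb EX_i=0$ and $\operatorname{Cov}X_i=I$. Put
$$h=V^{-1}b,\qquad Z=\sqrt n\,\bar X,\qquad S=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top .$$
Then $M$ is the noncentral multivariate Student statistic
$$M=W(S)(\sqrt n\,h+Z),\qquad W(S)=(VSV)^{-1/2}V. \tag{2}$$

The usual analysis linearizes (2) and bounds the remainder. For Gaussian gradients with $b=0$ and $V=I$, that remainder satisfies
$$\mathbb E\|M-Z\|^2=\mathbb E\|S^{-1/2}-I\|_F^2\asymp p^2/n .$$
Such an analysis therefore stops at $p\asymp\sqrt n$.

Two observations take us further. First, translating the sample leaves $S$ unchanged, and this lets us extract from $Z$ a Gaussian component independent of $S$. Second, the fluctuation of $S$ is spread over about $p^2$ directions, and one draw of a $p$-dimensional vector reveals little of it. We exploit this by exposing the observations one at a time and matching conditional means and covariances exactly.

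**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a random array $U$, $\|U\|_{L^q}=(\mathbb E\|U\|_F^q)^{1/q}$. The letter $g$ denotes an independent $\mathcal N(0,I_p)$ vector. The Hellinger distance is $D_{\rm H}=\{\int(\sqrt{f_1}-\sqrt{f_2})^2\}^{1/2}$, so that $D_{\rm TV}\le D_{\rm H}\le\sqrt{D_{\rm KL}}$. Distances between random elements refer to their laws, and $\theta_{[T]}=(\theta_0,\dots,\theta_T)$.

### 1.2 Contributions and Organization

**Inference.** Section 3 shows that $M$ is within Hellinger distance $O(\sqrt{p/n})$ of an explicit Gaussian law. Near stationary points, its law depends only on $(b,V)$ to the same accuracy. The path of (1) is then within $O(\sqrt{Tp/n})$ of a chain with Gaussian steps.

**Sharpness.** Section 4 proves that the rate cannot be improved. At a stationary point there are three different thresholds.

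| Approximation | Range of validity |
|---|---|
| $M$ is close to $Z$ in mean square | $p=o(n^{1/2})$ |
| The law of $M$ is close to $\mathcal N(0,I)$ | $p=o(n^{2/3})$ |
| The law of $M$ is nearly Gaussian and determined by $V$ | $p=o(n)$ |

**Optimization.** Section 5 shows that (1) keeps the convex and non-convex iteration counts of MasGrad, with a batch size linear in $p$.

Section 6 states the propositions behind the main theorem. All proofs are in Appendix A.

## 2 Relations to the Literature

The closest result in a strong metric is due to Beckedorf and Rohde (2022), who prove entropic and total variation limit theorems for self-normalized sums of symmetric scalar variables. For weak convergence under full-matrix Studentization in fixed dimension, see Giné and Götze (2004) and Wang and Zhou (2026). In high dimension, Pan and Zhou (2011) treat Hotelling's scalar statistic $\|M\|^2$. Das (2020) and Chang et al. (2025) treat coordinatewise normalization, with rectangles or maxima as the test class; see also Su and Zhao (2026). We know of no earlier total variation approximation of the vector (2) for non-Gaussian data with $p\gg\sqrt n$.

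For linear sums, relative entropy bounds of order $p/n$, sometimes with logarithmic factors, are known under spectral gap or log-concavity assumptions (Courtade et al., 2019; Eldan et al., 2020; Deng et al., 2026; Maitre, 2026). Our theorem reaches the same dimension range while also estimating $p(p+1)/2$ covariance parameters. Bounds for nonlinear statistics that proceed through a linearization remainder, such as Shao and Zhang (2022), meet the obstruction of Section 1.1.

Several of our tools have precedents. Conditioning a location sample on its configuration goes back to Fisher (1934). Girsanov comparison of Langevin dynamics is used by Dalalyan (2017). Zhai (2018) combines Lindeberg replacement with a two-copy $\chi^2$ calculation for linear sums. The Riesz representation of covariances follows Courtade et al. (2019), and controlling a variance through second derivatives is in the spirit of Chatterjee (2009).

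## 3 Statistical Inference via a Studentized Central Limit Theorem

Let $V$ be positive definite and let $K\ge1$. We impose the following conditions on the standardized noise $X$ and the signal $h$.

**(A.1)** Lipschitz score: $X$ has density $e^{-\psi}$, with $\psi\in C^2$ and $\|\nabla^2\psi\|\le K$.

**(A.2)** Log-Sobolev inequality: $\operatorname{Ent}f(X)^2\le2K\,\mathbb E\|\nabla f(X)\|^2$ for all smooth $f$.

**(A.3)** Bounded signal: $\|h\|\le K$.

Conditions (A.1) and (A.2) hold uniformly in $p$ for smooth strongly log-concave laws, their smooth bounded perturbations, and products of such laws. They allow skewness, multimodality and dependent coordinates.

Let $M^\circ$ be the statistic (2) for Gaussian noise, with mean $\mathbf m^\circ$ and covariance $\mathbf C^\circ$. These depend only on $(b,V,n)$ and can be computed by simulating a Wishart matrix. In an eigenbasis of $V$, with eigenvalues $v_j$, define
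$$\varphi_j(x)=x_j-\sum_k\frac{v_k}{v_j+v_k}\,x_jx_kh_k,\qquad \mathbf\Omega=\operatorname{Cov}\varphi(X)-\operatorname{Cov}\varphi(g).$$
The matrix $\mathbf\Omega$ involves only third and fourth cumulants, and it vanishes when $h=0$. Finally, put
$$\lambda=1+\log(v_{\max}/v_{\min}),\qquad \Lambda=C\lambda^r,$$
where $r$ is a sufficiently large absolute constant and $C$ is a sufficiently large constant depending only on $K$.

**Theorem 3.1 (Studentized central limit theorem).** *Assume (A.1)–(A.3) and $n\ge\Lambda^2p$. Then $\mathbf C^\circ+\mathbf\Omega$ is positive definite, and*
$$D_{\rm H}\big(M,\mathcal N(\mathbf m^\circ,\mathbf C^\circ+\mathbf\Omega)\big)\le\Lambda\sqrt{p/n}, \tag{3}$$
$$D_{\rm H}(M,M^\circ)\le\Lambda\big(\sqrt{p/n}+\|h\|\big), \tag{4}$$
$$D_{\rm H}\big(M,\mathcal N(\sqrt n\,h,I)\big)\le\Lambda\big(\sqrt{p/n}+\|h\|+p^{3/2}/n+\sqrt p\,\|h\|^2\big). \tag{5}$$

**Remark 3.1.** At a stationary point $h=0$. By (4), every test based on $M$ and calibrated under Gaussian noise then has level error at most $\Lambda\sqrt{p/n}$, whatever the shape of its rejection region. Inverting such tests gives confidence sets for stationary points.

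Now define two surrogate chains, both started at $\theta_0$ and using fresh randomness at each step:
$$\xi_{t+1}=\xi_t-\frac\eta{\sqrt n}\Big\{\mathbf m^\circ(\xi_t)+(\mathbf C^\circ+\mathbf\Omega)^{1/2}(\xi_t)\,g_t\Big\},\qquad \xi^\circ_{t+1}=\xi^\circ_t-\frac\eta{\sqrt n}M^\circ(\xi^\circ_t).$$

**Theorem 3.2 (Non-asymptotic bound for the path).** *Suppose the hypotheses of Theorem 3.1 hold with a common $\Lambda$ on a Borel set $\Theta\ni\theta_0$. The chains may be defined arbitrarily outside $\Theta$. Let $\sigma$ be the exit time of (1) from $\Theta$. For every $\eta>0$ and $T\ge1$,*
$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})\le3\Lambda\sqrt{Tp/n}+\mathbb P(\sigma<T),$$
$$D_{\rm TV}(\theta_{[T]},\xi^\circ_{[T]})\le4\Lambda\Big(\frac{Tp}n+\mathbb E\sum_{t<T\wedge\sigma}\|h(\theta_t)\|^2\Big)^{1/2}+\mathbb P(\sigma<T).$$

**Remark 3.2.** No convexity is needed, and the noise law need not be continuous in $\theta$. The second surrogate depends on the data distribution only through $b$ and $V$.

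## 4 Sharpness and Dimension Thresholds

Fix a standardized law $P_1$ on $\mathbb R$ that satisfies (A.1) and (A.2) and has third moment $\kappa\ne0$. A standardized mixture of two distinct equal-variance Gaussians with unequal weights is an example.

**Theorem 4.1 (Lower bounds).** *There is $c>0$, depending only on $P_1$, such that the following hold.*

1. *Let $b=0$, $V=I$, $X\sim P_1^{\otimes p}$ and $p\le cn$. Then $D_{\rm H}(M,N)\ge c\sqrt{p/n}$ for every law $N$ that is symmetric about a point. This includes $M^\circ$ and all Gaussian laws. On the flat landscape with this noise, every Markov chain with such symmetric transition laws is at total variation distance at least $1-\exp(-c^2Tp/2n)$ from $\theta_{[T]}$.*
2. *Let $p=1$, $X\sim P_1$ and $|h|\le c$. Then $\liminf_{n\to\infty}D_{\rm H}(M,M^\circ)\ge c|h|$.*
3. *For any noise satisfying (A.1) and (A.2), let $h=0$ and let $K,\lambda$ be bounded. If $p/n\to0$ and $p^3/n^2\to\infty$, then $D_{\rm TV}(M,\mathcal N(0,I))\to1$.*

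**Remark 4.1.** Part 1 shows that the rate in (3) and the condition $Tp=o(n)$ are optimal. Part 2 shows that two moments do not suffice away from stationary points. Part 3 and (5) locate the threshold of the isotropic approximation.

## 5 Inference and Optimization

Suppose $L$ is $C^2$ and $\Delta_0=L(\theta_0)-\inf L<\infty$. For all $\theta,\theta'$, suppose
$$\nabla^2L(\theta')\preceq\gamma V(\theta),\qquad v_-I\preceq V(\theta)\preceq v_+I,$$
with $\gamma,v_->0$.

**Theorem 5.1 (Empirical MasGrad: convex and non-convex).** *Assume the hypotheses of Theorem 3.2 with $\Theta=\{L\le L(\theta_0)+1\}$. Take $\eta=1/(2\gamma)$ and $T\le n$. There is an event $\mathcal G\subset\{\sigma>T\}$ with $\mathbb P(\mathcal G^c)\le(C+v_+/\gamma)Tp/n$ such that*
$$\mathbb E\Big[\min_{t<T}\|\nabla L(\theta_t)\|^2;\mathcal G\Big]\le v_+\Big(\frac{8\gamma\Delta_0}T+\frac{4v_+p}n\Big).$$
*Moreover,*
$$\mathbb E\sum_{t<T\wedge\sigma}\|h(\theta_t)\|^2\le\frac{8\gamma\Delta_0}{v_-}+\Big(\frac{4v_+}{v_-}+C\Big)\frac{Tp}n .$$
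*If also $\nabla^2L(\theta')\succeq\alpha V(\theta)$ for all $\theta,\theta'$, with $\alpha>0$, then*
$$\mathbb E[L(\theta_T)-\inf L;\mathcal G]\le\Big(1-\frac\alpha{4\gamma}\Big)^T\Delta_0+\frac{2v_+p}{\alpha n}.$$

**Remark 5.1.** In the convex case, a small accuracy $\varepsilon$ is reached with $T=(4\gamma/\alpha)\log(2\Delta_0/\varepsilon)$ and $n=4v_+p/(\alpha\varepsilon)$. These are the choices of Liang and Su for known $V$, up to a factor four in $T$. Theorem 3.2 then gives inference error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$, with no further dependence on $p$. In the non-convex case, $T\asymp\varepsilon^{-2}$ and $n=pT/\delta^2$ give gradient norm $O(\varepsilon)$ and inference error $O(\delta)$. From a warm start with $\Delta_0=O(p/n)$, the two-moment surrogate $\xi^\circ$ attains the same rate as $\xi$.

## 6 Structure of the Estimated MasGrad Direction

From here on, $\epsilon=\sqrt{p/n}$. Constants $C,c$ depend only on $K$ and on fixed moment orders. The relation $x\lesssim y$ means $x\le C\lambda^ry$ for some absolute $r$. By enlarging $\Lambda$, we may assume that $\epsilon$ is below any prescribed bound $c\lambda^{-r}$. Quantities of the form $\exp(-cn\lambda^{-r})$ are then at most $n^{-4}$.

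### 6.1 A Gaussian component

Let $\mathcal I=\mathbb E\nabla^2\psi(X)$. Integration by parts gives $\mathbb E\nabla\psi=0$, $\mathbb E\nabla\psi\,X^\top=I$ and $\operatorname{Cov}\nabla\psi=\mathcal I$. Hence $I\preceq\mathcal I\preceq KI$. Define
$$a(x)=x-\mathcal I^{-1}(I-e^{-\mathcal I})\nabla\psi(x),\qquad \Gamma=\{\mathcal I^{-1}(I-e^{-2\mathcal I})\}^{1/2}.$$
Then $a$ is $C$-Lipschitz, $\mathbb Ea(X)=0$, $\operatorname{Cov}a(X)=I-\Gamma^2$ and $cI\preceq\Gamma\preceq I$. With $a_i=a(X_i)$, set
$$M'=W(S)\Big(\sqrt n\,h+n^{-1/2}\sum_ia_i+\Gamma g\Big).$$

**Proposition 6.1 (Gaussian component).** $D_{\rm KL}(M\,\|\,M')\le K^2p/(4n)$.

### 6.2 Rank-one updates of the root

Put $R_s(S)=(S+s^2V^{-2})^{-1}$. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+s^2)^{-1}ds$ gives $W(S)=\frac2\pi\int_0^\infty V^{-1}R_s(S)\,ds$. The weight $w(s)=\|V^{-1}R_s(I)\|$ is at most $\min\{1/v_{\min},\,1/(2s),\,v_{\max}/s^2\}$, so $w_0=\frac2\pi\int w\le2\lambda$.

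Let $\varpi$ be the probability measure with density proportional to $w$, and let $A_s(S)=w_0V^{-1}R_s(S)/w(s)$. By the resolvent identity,
$$\begin{gathered}W=\int A_s\,d\varpi,\qquad \|R_s\|\le\|S^{-1}\|,\qquad \|A_s\|\le2\lambda(1+\|S-I\|\,\|S^{-1}\|),\\ dR_s=-R_s\,dS\,R_s,\qquad dA_s=-A_s\,dS\,R_s.\end{gathered}\tag{6}$$

Fix an index $i$ and write $(x,a)=(X_i,a_i)$. Let $\bar X_0$ be the mean of the other observations, and put
$$u=x-\bar X_0,\qquad S_0=\frac1{n-1}\sum_{j\ne i}(X_j-\bar X_0)(X_j-\bar X_0)^\top,\qquad \nu=h+\frac1n\sum_{j\ne i}a_j+\frac{\Gamma g}{\sqrt n}.$$
Then $S=S_0+uu^\top/n$. The Sherman–Morrison formula gives $M'=M_0+\delta$, where $M_0=\sqrt n\,W(S_0)\nu$ and
$$\sqrt n\,\delta=\int A_s(a-\chi_su)\,d\varpi,\qquad \chi_s=\frac{u^\top R_s(\nu+a/n)}{t_s},\qquad t_s=1+\frac{u^\top R_su}n\ge1. \tag{7}$$
In (7), $A_s$ and $R_s$ are evaluated at $S_0$. They do not depend on $(x,a)$, and neither does $M_0$.

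### 6.3 Exposing one observation at a time

For a random vector or matrix $U$, and a random $p\times p$ matrix $Q$, define
$$[U]=\sup_{\|B\|_F=1}\|\langle B,U\rangle\|_{L^8},\qquad [\![Q]\!]=\inf_{Q=Q_1+Q_2}\big\{[Q_1]+p^{-1/2}\|Q_2\|_{L^8}\big\},$$
where $B$ is deterministic. The next proposition is a general statement about Gaussian mixtures.

**Proposition 6.2 (Moment-matched mixtures).** *Let $\Delta\in\mathbb R^p$ and $D=D^\top\succ-I$ be random, with $\mathbb E\Delta=0$ and $\mathbb E(D+\Delta\Delta^\top)=0$. Suppose*
$$[\Delta]\le\tau,\qquad [\![\Delta\Delta^\top]\!]\le\tau^2,\qquad[\![D]\!]\le\tau^2,\qquad p\tau^2\le1 .$$
*Suppose also that $\|D\|\le1/4$ on an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le\tau^6$, and that $\mathbb E[\exp(8\|\Delta\|^2+4\|D\|_F^2);\mathcal A]\le2$. Then, for an absolute constant $C$,*
$$D_{\rm H}\big(\mathbb E\,\mathcal N(\Delta,I+D),\,\mathcal N(0,I)\big)\le C\sqrt p\,\tau^3 .$$

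We apply it $n$ times, with $\tau$ of order $n^{-1/2}$.

**Proposition 6.3 (Gaussianity).** *$\operatorname{Cov}M'\succeq cI$ and $D_{\rm H}(M',\mathcal N(\mathbb EM',\operatorname{Cov}M'))\lesssim\epsilon$.*

**Proposition 6.4 (Moments).** *We have $\|\mathbb EM'-\mathbf m^\circ\|+\|\operatorname{Cov}M'-\mathbf C^\circ-\mathbf\Omega\|_F\lesssim\epsilon$ and $\|\mathbf\Omega\|_F\lesssim\|h\|$.*

## 7 Further Discussions

In the range $\sqrt n\ll p\ll n$, estimating the covariance changes the realized step substantially. In distribution, however, it changes only the mean and covariance of the step, and Theorem 3.1 identifies both.

The result has two limitations. First, it is stated in Hellinger distance, which suffices for path inference. We have not proved the corresponding bound in relative entropy.

Second, (A.1) and (A.2) are stronger than the fixed-dimension moment conditions of Liang and Su. In particular, a dimension-free (A.2) forces $\|X\|$ to concentrate. Gradients in generalized linear models are products of a scalar residual and a covariate, and they generally violate this condition. Extending (3) to them remains open.

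## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 75–86.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 187–214.

Beckedorf, P. and Rohde, A. (2022). Non-uniform bounds and Edgeworth expansions in self-normalized limit theorems. arXiv:2207.14402.

Chang, W., Takatsu, K., Urban, K. and Kuchibhotla, A. K. (2025). The Berry–Esseen bound for high-dimensional self-normalized sums. arXiv:2501.08979.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 777–790.

Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Statist. Soc. B* 79, 651–676.

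Das, D. (2020). Central limit theorem and near classical Berry–Esseen rate for self normalized sums in high dimensions. arXiv:2012.03758.

Deng, C., Wang, L. and Xu, L. (2026). Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. R. Soc. Lond. A* 144, 285–307.

Giné, E. and Götze, F. (2004). On standard normal convergence of the multivariate Student t-statistic for symmetric random vectors. *Electron. Commun. Probab.* 9, 162–171.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edn. Springer.

Liang, T. and Su, W. J. (2019). Statistical inference for the population landscape via moment-adjusted stochastic gradients. *J. R. Statist. Soc. B* 81, 431–456. arXiv:1712.07519.

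Maitre, T. (2026). Improved bounds for the entropic central limit theorem in the log-concave case. arXiv:2610.31493.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* 21, 1860–1910.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* 28, 1548–1576.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 821–845.

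## Appendix A. Technical Proofs

Two supporting lemmas are collected in Section A.3. We also use the following facts throughout.

The log-Sobolev inequality tensorizes and implies the Poincaré inequality with constant $K$.

If $\|\langle B,U\rangle\|_{L^2}\le l\|B\|_F$ for all deterministic $B$, then Cauchy–Schwarz, applied to each coordinate of $U'$, gives
$$\|\mathbb E[U\otimes U']\|_F\le l\,\|U'\|_{L^2}. \tag{8}$$

For a perturbation $f$ of the sample, direct differentiation gives
$$\|dS[f]\|_F\le2\|S\|^{1/2}\|f\|/\sqrt{n-1}. \tag{9}$$

In calculations based on (7), put $\Xi=1+\|S_0\|+\|S_0^{-1}\|+\|\bar X_0\|+\|\nu\|$. There, $O(y)$ denotes a quantity bounded by $C(\lambda\Xi)^ry$. Lemma A.1 gives, for each fixed $q$,
$$\mathbb E[\Xi^q;\Xi>C]\le e^{-cn}. \tag{10}$$
Poincaré inequalities for functions of $S_0^{-1}$ are justified by adding a multiple of $I$ to $S_0$ and letting it decrease to zero.

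### A.1 Proof of Theorems

*Proof of Theorem 3.1.* Propositions 6.3 and 6.4 give $\mathbf C^\circ+\mathbf\Omega\succeq cI$. Together with Proposition 6.1 and Lemma A.2(b), they give (3). Apply (3) also to Gaussian noise, for which $\mathbf\Omega=0$. Then (4) follows from $\|\mathbf\Omega\|_F\lesssim\|h\|$ and Lemma A.2(b).

For (5), take Gaussian noise. Then $S$ and $Z$ are independent, so
$$\mathbf m^\circ=\sqrt n\,(\mathbb EW)h,\qquad \mathbf C^\circ=\mathbb EWW^\top+n\operatorname{Cov}(Wh).$$
With $E=S-I$, the resolvent identity gives
$$A_s(S)=A_s(I)-A_s(I)ER_s(I)+A_s(S)\{ER_s(I)\}^2 .$$
Since $W(I)=I$ and $\mathbb EE=0$, Lemma A.1 yields $\|\mathbb EW-I\|+\mathbb E\|W-I\|^2\lesssim\epsilon^2$. The Poincaré inequality, (6) and (9) give $n\|\operatorname{Cov}(Wh)\|\lesssim\|h\|^2$. Hence
$$\|\mathbf m^\circ-\sqrt nh\|\lesssim\sqrt p\,\epsilon\|h\|,\qquad \|\mathbf C^\circ-I\|_F\lesssim\sqrt p\,(\epsilon^2+\|h\|^2).$$
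Now use (3), the bound on $\mathbf\Omega$, and Lemma A.2(b). ∎

*Proof of Theorem 3.2.* Stop the chains when they leave $\Theta$, and apply Lemma A.2(c) with (3) or (4). A path with $\sigma\ge T$ is unchanged by stopping. The probability of any path event under (1) therefore exceeds its surrogate probability by at most the distance between the stopped laws plus $\mathbb P(\sigma<T)$. ∎

*Proof of Theorem 4.1.* **Part 1.** We first compute the third cumulant of the coordinate $M_1$. Here $O_q(y)$ denotes a variable whose $L^q$ norm is at most $C_qy$, for the finitely many orders $q$ needed.

Let $x\in\mathbb R^n$ be the first column of the data matrix and $Y$ the remaining columns. Let $S_-,Z_-$ be the statistics computed from $Y$, and let $P$ be the centering projection on $\mathbb R^n$. The Schur complement formula gives
$$M_1=\frac2\pi\int_0^\infty\frac{c_s^\top x}{s^2+y_s}\,ds,\qquad y_s=\frac{x^\top P_sx}{n-1},$$
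where
$$c_s=\frac{\mathbf 1}{\sqrt n}-\frac{PY(S_-+s^2)^{-1}Z_-}{n-1},\qquad P_s=P-\frac{PY(S_-+s^2)^{-1}Y^\top P}{n-1}.$$

Apply the notation of Section 6.2 to row $i$ of $Y$. By Sherman–Morrison, the $i$th entry of $PY(S_-+s^2)^{-1}Z_-$ is bounded in absolute value by
$$|u^\top R_s(S_0)(\sqrt n\bar X_0+u/\sqrt n)|=O_q(\sqrt p).$$
So each entry of $c_s$ is $n^{-1/2}\{1+O_q(\epsilon)\}$.

Next, $0\preceq P_s\preceq I$ and $I-P_s$ has rank at most $p$. Put $\bar y_s=\operatorname{tr}P_s/(n-1)$ and $e=\|x\|^2/n-1$. Lemma A.1(a) gives
$$|\bar y_s-1|\le C\epsilon^2,\qquad y_s-\bar y_s=e+O_q(\epsilon/\sqrt n).$$
Also $1/y_s\le1/y_0=(S^{-1})_{11}=O_q(1)$. Expand $(s^2+y_s)^{-1}$ to first order around $\bar y_s$. Since $\frac2\pi\int_0^\infty(1+s^2)^{-2}ds=\frac12$, we obtain
$$M_1=\bar c^\top x-\tfrac12Z_1e+O_q(\epsilon/\sqrt n),\qquad \bar c=\frac2\pi\int_0^\infty\frac{c_s\,ds}{s^2+\bar y_s}.$$

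The vector $\bar c$ is independent of $x$ and has entries $n^{-1/2}\{1+O_q(\epsilon)\}$. Thus $\bar c^\top x$ is centered and equals $Z_1+O_q(\epsilon)$. Up to errors at most $C\epsilon/\sqrt n$,
$$\mathbb E(\bar c^\top x)^3=\frac\kappa{\sqrt n},\qquad \mathbb EZ_1e=\frac\kappa{\sqrt n},\qquad \mathbb EZ_1^3e=\frac{3\kappa}{\sqrt n}.$$
To the same accuracy, $\mathbb EM_1=-\kappa/(2\sqrt n)$ and $\mathbb EM_1^3=-7\kappa/(2\sqrt n)$. As $|\mathbb EM_1^2-1|\le C\epsilon$,
$$\big|\mathbb E(M_1-\mathbb EM_1)^3+2\kappa/\sqrt n\big|\le C\epsilon/\sqrt n. \tag{11}$$

Now let $N$ be symmetric about $m$, and put $d=D_{\rm H}(M,N)$. We may assume $d\le1/4$. Since $D_{\rm H}(M,2m-M)\le2d$, Lemma A.2(a) gives
$$|\mathbb Ef(M)|\le Cd\,\{\operatorname{Var}f(M)\}^{1/2}$$
for every $f$ that is odd about $m$.

By (6), (9) and Lemma A.1, the operator norm of the differential of $M$ has bounded moments. Linear $f$ and the Poincaré inequality therefore give $\|\mathbb EM-m\|\le Cd$. The same inequality bounds the variance of $f(M)=p^{-1/2}\sum_j(M_j-m_j)^3$ by a constant. Recentering at $\mathbb EM$ changes its expectation by at most $Cd$. By exchangeability of the coordinates,
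$$\sqrt p\,|\mathbb E(M_1-\mathbb EM_1)^3|\le Cd,$$
and (11) gives $d\ge c\epsilon$.

For the path statement, each transition has Hellinger affinity at most $1-c^2\epsilon^2/2$. The path affinity is at most the $T$th power of this number, and total variation is at least one minus the affinity.

**Part 2.** By the delta method, $M-\sqrt nh$ and $M^\circ-\sqrt nh$ converge weakly to centered normal laws with variances
$$1-\kappa h+h^2(\mathbb EX^4-1)/4\qquad\text{and}\qquad1+h^2/2 .$$
The claim follows because Hellinger distance is lower semicontinuous under weak convergence.

**Part 3.** By (4), it suffices to treat $M^\circ$. Hotelling's statistic $\|M^\circ\|^2$ has the law of $(n-1)\chi^2_p/\chi^2_{n-p}$, with independent numerator and denominator. It equals $p+(1+o(1))p^2/n+O_{\mathbb P}(\sqrt p)$, whereas $\|g\|^2=p+O_{\mathbb P}(\sqrt p)$. The two separate when $p^2/n\gg\sqrt p$. ∎

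*Proof of Theorem 5.1.* Let $\mathcal G_1$ be the event that $I/4\preceq S\preceq4I$ at every step $t<T\wedge\sigma$. By Lemma A.1, $\mathbb P(\mathcal G_1^c)\le CTe^{-cn}$. On $\mathcal G_1$, operator monotonicity of the square root gives $V/2\preceq\widehat V\preceq2V$. Writing $\|x\|_B^2=x^\top Bx$, Taylor's formula gives
$$L(\theta_{t+1})-L(\theta_t)\le\frac\eta2\Big(\|\widehat b-b\|^2_{\widehat V^{-1}}-\|b\|^2_{\widehat V^{-1}}\Big)\le-\frac\eta4\|b\|^2_{V^{-1}}+\eta v_+\|\bar X_t\|^2, \tag{12}$$
where $\bar X_t$ is the standardized batch mean at step $t$ and $\mathbb E[\|\bar X_t\|^2\mid\theta_{[t]}]=p/n$.

Let $\mathcal G=\mathcal G_1\cap\{\eta v_+\sum_{t<T\wedge\sigma}\|\bar X_t\|^2\le1\}$. On this event (12) prevents exit by time $T$. Markov's inequality gives the bound on $\mathbb P(\mathcal G^c)$.

Summing (12) gives
$$\mathbb E\Big[\sum_{t<T\wedge\sigma}\|b\|^2_{V^{-1}};\mathcal G_1\Big]\le8\gamma\Delta_0+4v_+Tp/n .$$
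The first two claims follow from $\|b\|^2\le v_+\|b\|^2_{V^{-1}}$ and $\|h\|^2\le\|b\|^2_{V^{-1}}/v_-$. In the second, $\mathcal G_1^c$ contributes at most $CK^2T^2e^{-cn}\le CT/n$.

In the convex case, $\|b\|^2_{V^{-1}}\ge2\alpha(L-\inf L)$. Insert this in (12) and iterate. ∎

### A.2 Proof of Propositions

*Proof of Proposition 6.1.* Condition on the configuration $(X_i-\bar X)_{i\le n}$, which determines $S$. The conditional density of $Z$ is proportional to $e^{-U}$, where
$$U(z)=\sum_i\psi(X_i-\bar X+z/\sqrt n).$$
Run $dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dB_t$ from $Z_0=Z$. The drift is Lipschitz, and the process is conditionally stationary and reversible. In particular, $(S,Z_1)$ has the law of $(S,Z)$.

Put $F(z)=\nabla U(z)-\mathcal Iz$. Then $\nabla F(Z)=n^{-1}\sum_i\{\nabla^2\psi(X_i)-\mathcal I\}$ is an average of independent centered matrices, so $\mathbb E\|\nabla F(Z)\|_F^2\le K^2p/n$. The spectral theorem for the conditional semigroup, with $1-e^{-tx}\le tx$, gives
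$$\mathbb E\|F(Z_t)-F(Z_0)\|^2\le2t\,\mathbb E\|\nabla F(Z)\|_F^2\le2tK^2p/n .$$

Compare this process with the linear one
$$dZ'_t=-\{\nabla U(Z)+\mathcal I(Z'_t-Z)\}\,dt+\sqrt2\,dB_t,\qquad Z'_0=Z .$$
Along the first process, the two drifts differ by $F(Z_t)-F(Z_0)$. By Girsanov's theorem, the relative entropy between the joint laws of sample and path on $[0,1]$ is
$$\frac14\int_0^1\mathbb E\|F(Z_t)-F(Z_0)\|^2dt\le\frac{K^2p}{4n}.$$
Solving the linear equation gives $Z'_1=n^{-1/2}\sum_ia_i+\Gamma g$, with $g$ independent of the sample. Data processing completes the proof. ∎

*Proof of Proposition 6.2.* Let $\varrho$ be the density of $\mathbb E[1_{\mathcal A}\mathcal N(\Delta,I+D)]$ with respect to $\mathcal N(0,I)$. The required distance is at most $\mathbb P(\mathcal A^c)^{1/2}+\|\varrho(g)-1\|_{L^2}$.

The Bargmann transform of $\varrho$ is
$$F(\zeta)=\mathbb E\big[\varrho(g)e^{g^\top\zeta-\zeta^\top\zeta/2}\big]=\mathbb E[1_{\mathcal A}e^{\Phi(\zeta)}],\qquad \Phi(\zeta)=\Delta^\top\zeta+\tfrac12\zeta^\top D\zeta .$$
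Let $\zeta$ now be an independent standard complex Gaussian vector. The Bargmann (1961) isometry states that
$$\mathbb E\varrho(g)^2=\mathbb E|F(\zeta)|^2=\sum_{k\ge0}\|\nabla^kF(0)\|_F^2/k! .$$
Applying the second equality also to $\nabla^4F$, we obtain
$$\|\varrho(g)-1\|_{L^2}^2\le|F(0)-1|^2+\sum_{k=1}^3\|\nabla^kF(0)\|_F^2+\mathbb E\|\nabla^4F(\zeta)\|_F^2. \tag{13}$$

*Orders at most three.* By moment matching, the terms of orders $0,1,2$ come from $\mathbb P(\mathcal A^c)$, $\mathbb E[\Delta;\mathcal A^c]$ and $\mathbb E[D+\Delta\Delta^\top;\mathcal A^c]$. By (8) and Cauchy–Schwarz, each has norm at most $C\sqrt p\,\tau^3$.

The tensor $\nabla^3F(0)$ is a sum of index permutations of $\mathbb E[1_{\mathcal A}Q\otimes\Delta]$, with $Q=D$ or $Q=\Delta\Delta^\top$. Split $Q=Q_1+Q_2$, with $[Q_1]\le2\tau^2$ and $\|Q_2\|_{L^8}\le2\sqrt p\,\tau^2$. Minkowski's inequality gives $\|\Delta\|_{L^8}\le\sqrt p\,\tau$. By (8), the norm is at most
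$$[Q_1]\,\|\Delta\|_{L^2}+[\Delta]\,\|Q_2\|_{L^2}\le4\sqrt p\,\tau^3 .$$

*The last term.* Put $w=\Delta+D\zeta$. The tensor $e^{-\Phi}\nabla^4e^\Phi$ is a sum of ten index permutations of $w^{\otimes4}$, $w\otimes w\otimes D$ and $D\otimes D$. Express the squared norm of each expectation through an independent copy $(\Delta',D',\mathcal A')$, keeping the same $\zeta$. Cauchy–Schwarz gives
$$\mathbb E\|\nabla^4F(\zeta)\|_F^2\le C\,\mathbb E[1_{\mathcal A}|e^\Phi|^4]^{1/2}\Big(\|\langle w,w'\rangle\|_{L^8}^4+\|\langle D,D'\rangle\|_{L^4}^2\Big), \tag{14}$$
where $\langle w,w'\rangle$ is the Hermitian product. On $\mathcal A$, integration over $\zeta$ gives
$$\mathbb E_\zeta|e^\Phi|^4=\det(I-4D^2)^{-1/2}e^{4\Delta^\top(I-2D)^{-1}\Delta}\le e^{8\|\Delta\|^2+4\|D\|_F^2}.$$
So the first factor in (14) is bounded.

Split $D=D_1+D_2$ as above, so that $\|D\|_{L^8}\le Cp\tau^2$. Write
$$\langle D,D'\rangle=\langle D_1,D'\rangle+\langle D_2,D_1'\rangle+\langle D_2,D_2'\rangle .$$
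Conditioning on one copy in each term gives $\|\langle D,D'\rangle\|_{L^8}\le Cp\tau^4$. Conditioning on the primed copy and applying Minkowski's inequality over coordinates also gives
$$\|\Delta^\top\Delta'\|_{L^8}\le\sqrt p\,\tau^2,\qquad \|D'\Delta\|_{L^8}\le\tau\|D'\|_{L^8},\qquad \|DD'\|_{L^8}\le C\sqrt p\,\tau^2\|D'\|_{L^8}.$$
Since $p\tau^2\le1$, these four norms are all at most $C\sqrt p\,\tau^2$.

Given both copies, $\langle w,w'\rangle$ is a Gaussian polynomial of degree two. Its conditional $L^8$ norm is at most
$$C\big(|\Delta^\top\Delta'|+\|D'\Delta\|+\|D\Delta'\|+\|DD'\|_F+|\langle D,D'\rangle|\big).$$
Hence (14) is at most $Cp^2\tau^8\le Cp\tau^6$, and (13) finishes the proof. ∎

*Proof of Proposition 6.3.* **Step 1: reduction to one observation.** Let $m_i$ and $\mathbf C_i$ be the conditional mean and covariance of $M'$ given $X_1,\dots,X_i$. Let $\mu_i=\mathbb E\,\mathcal N(m_i,\mathbf C_i)$. Then $\mu_0$ is the target Gaussian. Also $\mu_n$ is the law of $M'$, since $M'$ is Gaussian given the sample. It suffices to prove
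$$D_{\rm H}(\mu_i,\mu_{i-1})\lesssim\sqrt p\,n^{-3/2}. \tag{15}$$

Fix $i$ and use (7). Write $\mathbb E_+$ and $\operatorname{Cov}_+$ for integration over the future $\omega=(X_{i+1},\dots,X_n,g)$. Let $q_0$ be a large absolute constant. By (10) and Markov's inequality, $\mathbb E_+\Xi^{q_0}\le C$ outside a set of pasts $(X_1,\dots,X_{i-1})$ of probability $e^{-cn}$. Since $D_{\rm H}^2$ is jointly convex, we may fix a past outside this set. From now on, $\mathbb E_x$, $L^q$, $[\cdot]$ and $[\![\cdot]\!]$ refer to $x=X_i$.

Since $W^\top W=S^{-1}$, we have $W\Gamma^2W^\top\succeq c\|S\|^{-1}I$. Jensen's inequality gives $\mathbf C_{i-1}\succeq cI$, and likewise $\operatorname{Cov}M'\succeq cI$. Put
$$\bar\delta=\mathbb E_+\delta,\qquad G=\operatorname{Cov}_+(\delta,M_0)+\operatorname{Cov}_+(M_0,\delta)+\operatorname{Cov}_+\delta .$$
The standardized increments of $m_i$ and $\mathbf C_i$ are
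$$\Delta=\mathbf C_{i-1}^{-1/2}(\bar\delta-\mathbb E_x\bar\delta),\qquad D=\mathbf C_{i-1}^{-1/2}(G-\mathbb E_xG-\operatorname{Cov}_x\bar\delta)\,\mathbf C_{i-1}^{-1/2}.$$
They satisfy the moment identities of Proposition 6.2. We verify its other hypotheses with $\tau=C\lambda^rn^{-1/2}$.

**Step 2: terms not involving $M_0$.** Fix $\omega$. Lemma A.1(a) gives $\|\chi_s\|_{L^q}=O(1)$ for each fixed $q$. Thus $\sqrt n\,\delta$ is a sum of two averages of vectors $\chi By$, where $y=(u,a)$, $\|\chi\|_{L^q}=O(1)$, and $B$ is independent of $x$ with $\|B\|=O(1)$. Hölder's inequality gives $[\delta]=O(n^{-1/2})$.

For two futures $\omega,\omega'$, the matrix $n\,\delta(\omega)\delta(\omega')^\top$ is built in the same way from terms $\chi\chi'Byy'^\top B'^\top$. Split $yy'^\top$ into its centered part and its mean. By Lemma A.1(a), the first piece has bounded $[\cdot]$ norm and the second has $L^8$ norm of order $\sqrt p$, up to powers of $\lambda\Xi(\omega)\Xi(\omega')$. Integrating over independent or equal futures gives
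$$[\bar\delta]\lesssim n^{-1/2},\qquad [\![\bar\delta\bar\delta^\top]\!]+[\![\operatorname{Cov}_+\delta]\!]\lesssim n^{-1}. \tag{16}$$

**Step 3: the cross covariance.** Let $d$ denote differentiation in $\omega$. By (6) and (9), for every unit direction $f$,
$$\|dA_s[f]\|_F+\|dR_s[f]\|_F+\|d\nu[f]\|+\|du[f]\|=O(n^{-1/2}). \tag{17}$$
In particular $\|dM_0\|=O(1)$, so $\|\operatorname{Cov}_+M_0\|\lesssim1$.

By the Poincaré inequality, $\nabla\phi\mapsto\operatorname{Cov}_+(\phi,v^\top M_0)$ is a bounded linear functional on gradients in $L^2$. The Riesz theorem gives a matrix field $\Psi(\omega)$ with $p$ columns, independent of $x$, such that
$$\operatorname{Cov}_+(\delta,M_0)=\mathbb E_+[(d\delta)\Psi],\qquad \mathbb E_+\|\Psi v\|^2\lesssim\|v\|^2\quad(v\in\mathbb R^p). \tag{18}$$

Write $u^\top R_s\nu=\tilde x^\top k_s$, where $\tilde x=(x,1)$ and $k_s=(R_s\nu,-\bar X_0^\top R_s\nu)$. Then $\|k_s\|=O(1)$ and $\|dk_s\|=O(n^{-1/2})$. Differentiating (7) gives
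$$\sqrt n\,d\delta=\int\big(-t_s^{-1}A_su\tilde x^\top dk_s+\mathcal R_s\big)\,d\varpi, \tag{19}$$
$$\mathcal R_s=(dA_s)(a-\chi_su)-\chi_sA_s\,du-\frac{A_su}{nt_s}\big\{d(u^\top R_sa)-\chi_s\,d(u^\top R_su)\big\}.$$

Fix a unit direction $f$ independent of $x$. By (17) and Lemma A.1(a), the first two terms of $\mathcal R_s[f]$ have $L^8$ norm $O(n^{-1/2})$. The expression in braces has $L^{16}$ norm $O(\sqrt{p/n})$, so the third term has $L^8$ norm $O(pn^{-3/2})=O(n^{-1/2})$. Minkowski's inequality over the columns of $\Psi$ gives
$$\|\mathcal R_s\Psi\|_{L^8}=O(\|\Psi\|_F/\sqrt n).$$

In the first term of (19), split $u\tilde x^\top$ into its centered part and its mean. After multiplication by $\Psi$, call the two pieces $Q_1$ and $Q_2$. For deterministic $B$, Lemma A.1(a) gives
$$\|\langle B,Q_1\rangle\|_{L^8}=O(\|\Psi B^\top\|_F/\sqrt n),\qquad \|Q_2\|_{L^8}=O(\|\Psi\|_F/\sqrt n).$$
By (18) and Cauchy–Schwarz, $\mathbb E_+[\Xi^r\|\Psi B^\top\|_F]\lesssim\|B\|_F$ and $\mathbb E_+[\Xi^r\|\Psi\|_F]\lesssim\sqrt p$. Hence $[\![\operatorname{Cov}_+(\delta,M_0)]\!]\lesssim n^{-1}$. With (16), this gives $[\![G]\!]\lesssim n^{-1}$.

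In general $\|\mathbb E_xQ\|_F\le\sqrt p\,[\![Q]\!]$. The centering terms therefore satisfy
$$\|\mathbb E_x\bar\delta\|\lesssim n^{-1/2},\qquad \|\mathbb E_xG\|_F+\|\operatorname{Cov}_x\bar\delta\|_F+\|\bar\delta\,(\mathbb E_x\bar\delta)^\top\|_{L^8}\lesssim\sqrt p/n. \tag{20}$$
This proves the required bounds on $[\Delta]$, $[\![\Delta\Delta^\top]\!]$ and $[\![D]\!]$.

**Step 4: the event $\mathcal A$.** For $1/n\le\vartheta\le1$, let $\mathcal A=\{\|x\|^2+\|a\|^2\le\vartheta n\}$ and $\chi_*=1+\int|\tilde x^\top k_s|\,d\varpi$. On $\mathcal A$,
$$\|u\|+\|\tilde x\|+\chi_*=O(\sqrt{\vartheta n}),\qquad |\chi_s|\le|\tilde x^\top k_s|+O(1).$$
Equations (7), (17) and (19) then give the pointwise bounds
$$\|\delta\|=O(\sqrt\vartheta\,\chi_*),\qquad \int\|\mathcal R_s\|\,d\varpi=O(\sqrt\vartheta\,\chi_*),\qquad \|d\delta\|=O(\vartheta).$$
By the Poincaré inequality, $\|\operatorname{Cov}_+\delta\|\lesssim\vartheta^2$, and so $\|G\|\lesssim\vartheta$. By (8),
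$$\|\bar\delta\|^2+\|G\|_F^2\lesssim\mathbb E_+\|\delta\|^2\lesssim\vartheta\,\mathbb E_+[\Xi^r\chi_*^2].$$
Lemma A.1(a) and Minkowski's inequality give $\|\mathbb E_+[\Xi^r\chi_*^2]\|_{L^q}\lesssim q$, uniformly over $q\ge1$.

None of these implied constants depends on $\vartheta$. Take $\vartheta=c\lambda^{-r'}$, with $c$ small and $r'$ large. Together with (20), this gives $\|D\|\le1/4$ on $\mathcal A$ and the required exponential moment. For $\epsilon$ small enough, we also have $p\tau^2\le1$ and, by concentration, $\mathbb P(\mathcal A^c)\le e^{-c\vartheta n}\le\tau^6$. Proposition 6.2 now gives (15). ∎

*Proof of Proposition 6.4.* Replace the pairs $(X_i,a_i)$, one at a time, by independent Gaussian pairs with the same mean and covariance. After the last replacement, $n^{-1/2}\sum_ia_i+\Gamma g$ is $\mathcal N(0,I)$ and independent of $S$, so the statistic has the law of $M^\circ$. Formula (7), the bound (10) and $\|\operatorname{Cov}M_0\|\lesssim1$ hold for every intermediate sample.

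At step $i$, condition on everything except $y=(x,a)$. Define
$$\bar\chi_s=\frac{u^\top R_s\nu+\mathbb E_y[u^\top R_sa]/n}{\mathbb E_yt_s}.$$
This is the same affine function of $x$ under both laws of $y$. Its slope is $\beta_s=R_s\nu/\mathbb E_yt_s$. Moreover,
$$t_s(\chi_s-\bar\chi_s)=\frac{u^\top R_sa-\mathbb E_y[u^\top R_sa]}n-\bar\chi_s(t_s-\mathbb E_yt_s).$$
So Lemma A.1(a) gives $\|\chi_s-\bar\chi_s\|_{L^q}=O(\sqrt p/n)$.

Let $U=\int A_s(a-\bar\chi_su)\,d\varpi$. Then $[U]=O(1)$ and $[\sqrt n\,\delta-U]=O(\sqrt p/n)$. Consequently,
$$\|\mathbb E_y(\sqrt n\,\delta-U)\|=O(\sqrt p/n),\qquad \|\mathbb E_y(n\delta\delta^\top-UU^\top)\|_F=O(p/n). \tag{21}$$
Since $U$ is a quadratic polynomial, its mean is the same under both laws. The replacement therefore changes $\mathbb E_y\delta$ by $O(\epsilon/n)$. Summing over $i$ proves the claim about the means.

For the covariance, write
$$U=U_0+By-\int(\beta_s^\top x)A_sx\,d\varpi,$$
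with $U_0$ constant. Only the terms of degrees three and four in $UU^\top$ can have different expectations under the two laws. Their differences come from expressions
$$B_1\operatorname{Cov}_y(\phi,yy^\top)B_2^\top,\qquad \phi=\beta_s^\top x\quad\text{or}\quad\phi=(\beta_s^\top x)(\beta_{s'}^\top x),$$
where $B_1,B_2$ are among $B$, $(A_s,0)$ and $(A_{s'},0)$. By (8) and Lemma A.1(a), $\|\operatorname{Cov}_y(\phi,yy^\top)\|_F\le C\|\phi\|_{L^2}$. Each expression is thus multilinear in its coefficients, with Frobenius norm at most $C$ times the product of their operator or Euclidean norms.

Put $\Upsilon=\|S_0-I\|+\|\bar X_0\|+\|\nu-h\|+p/n$. The coefficients $B$, $A_s$ and $\beta_s$ are within $O(\Upsilon)$ of $(0,I)$, $A_s(I)$ and $R_s(I)h$. Up to $O(\Upsilon)$ in Frobenius norm, the difference in $\mathbb E_yUU^\top$ is therefore the difference in $\operatorname{Cov}\{a-J(x)\}$, where
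$$J(x)=\int\{x^\top R_s(I)h\}A_s(I)x\,d\varpi=x-\varphi(x).$$
The last equality follows from
$$\frac2\pi\int_0^\infty\frac{v_jv_k^2\,ds}{(v_j^2+s^2)(v_k^2+s^2)}=\frac{v_k}{v_j+v_k}.$$

Under the Gaussian law, $J$ is uncorrelated with $a$ and $x$. Under the original law, integration by parts gives $\operatorname{Cov}(J,\nabla\psi)=\mathbb E\nabla J(X)=0$, so $\operatorname{Cov}(J,a)=\operatorname{Cov}(J,X)$. The difference, original minus Gaussian, is exactly $\mathbf\Omega$. The multilinear bound also gives $\|\mathbf\Omega\|_F\lesssim\|h\|$.

Finally, use the decomposition
$$\operatorname{Cov}(M_0+\delta)=\operatorname{Cov}M_0+\operatorname{Cov}(M_0,\mathbb E_y\delta)+\operatorname{Cov}(\mathbb E_y\delta,M_0)+\mathbb E\delta\delta^\top-\mathbb E\delta\,\mathbb E\delta^\top .$$
The first term is unchanged by the replacement. By (8) and the bound on the change in $\mathbb E_y\delta$, the second, third and fifth terms change by $\lesssim\epsilon/n$ in Frobenius norm. By (21) and $\|\Upsilon\|_{L^2}\le C\epsilon$, the difference in the fourth is $\mathbf\Omega/n$, up to an error $\lesssim\epsilon/n$. Sum over $i$. ∎

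### A.3 Proof of Lemmas

**Lemma A.1 (Concentration).**

*(a) Let $y$ be a $C$-Lipschitz image of a vector satisfying (A.2), and let $m=1+\|\mathbb Ey\|$. For $q\ge2$ and deterministic $B$, with constants independent of $q$,*
$$\|By\|_{L^q}\le Cm\sqrt q\,\|B\|_F,\qquad \|y^\top By-\mathbb Ey^\top By\|_{L^q}\le Cmq\|B\|_F .$$

*(b) Let $X_1,\dots,X_n$ be independent, centered and isotropic, each satisfying (A.1) and (A.2), with $n\ge Cp$. For $t>0$,*
$$\mathbb P\{\|S-I\|+\|\bar X\|>C(\epsilon+t+t^2)\}\le Ce^{-nt^2},\qquad \mathbb P\{\lambda_{\min}(S)\le t^2\}\le(Ct)^{cn}.$$
*The bound on the mean also holds for centered $C$-Lipschitz images in $\mathbb R^p$ of independent vectors satisfying (A.2).*

*Proof.* (a) The log-Sobolev inequality implies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ (Aida and Stroock, 1994). Apply this to each row of $B$ and use Minkowski's inequality. Then apply it to the quadratic form.

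(b) The first bound follows from Lipschitz concentration for the mean and the covariance estimate for independent isotropic sub-Gaussian rows (Vershynin, 2012, Theorem 5.39).

For the second, let $H$ be the matrix with $k=\lfloor n/2\rfloor$ rows $(X_{2j}-X_{2j-1})/\sqrt2$. Then $(n-1)S\succeq H^\top H$. For a unit vector $v$, the density of $v^\top X_j$ has total variation at most $\mathbb E|v^\top\nabla\psi|\le\sqrt K$, so it is bounded. Hence $\mathbb P(\|Hv\|\le2t\sqrt k)\le(Ct)^k$. For small $t$, we also have $\mathbb P(\|H\|>\sqrt k/t)\le e^{-ck/t^2}$. A $t^2$-net of the sphere now gives
$$\mathbb P\Big(\min_{\|v\|=1}\|Hv\|\le t\sqrt k\Big)\le(3/t^2)^p(Ct)^k+e^{-ck/t^2}\le(Ct)^{k/2}$$
when $k\ge4p$. ∎

**Lemma A.2 (Hellinger distance).**

*(a) If $D_{\rm H}(P,Q)\le1/2$, then $|\mathbb E_Pf-\mathbb E_Qf|\le2D_{\rm H}(P,Q)(\operatorname{Var}_Pf+\operatorname{Var}_Qf)^{1/2}$.*

*(b) If $\mathbf C,\mathbf C'\succeq cI$, then $D_{\rm H}(\mathcal N(m,\mathbf C),\mathcal N(m',\mathbf C'))\le C(\|m-m'\|+\|\mathbf C-\mathbf C'\|_F)$.*

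*(c) Let $\theta_t$ and $\xi_t$ be Markov chains with the same start, whose transition laws at $\theta$ are at Hellinger distance $d(\theta)$. Then*
$$D_{\rm TV}(\theta_{[T]},\xi_{[T]})^2\le8\,\mathbb E\sum_{t<T}d(\theta_t)^2 .$$

*Proof.* (a) Let $e=\mathbb E_Pf-\mathbb E_Qf$, and center $f$ at the midpoint of the two means. Cauchy–Schwarz gives $e^2\le D_{\rm H}^2(2\operatorname{Var}_Pf+2\operatorname{Var}_Qf+e^2)$.

(b) Bound $D_{\rm H}^2$ by the sum of the two relative entropies. This sum equals
$$\tfrac12\operatorname{tr}\{(\mathbf C-\mathbf C')\mathbf C^{-1}(\mathbf C-\mathbf C')\mathbf C'^{-1}\}+\tfrac12(m-m')^\top(\mathbf C^{-1}+\mathbf C'^{-1})(m-m').$$

(c) This is the Hellinger process argument (Jacod and Shiryaev, 2003). Let $l_t^2$ be the density of the absolutely continuous part of the law of $\xi_{[t]}$ with respect to that of $\theta_{[t]}$. Under the latter law, $l_t^2$ is a supermartingale and
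$$\mathbb E[l_{t+1}\mid\theta_{[t]}]=l_t\{1-d(\theta_t)^2/2\}.$$
Let $\rho$ be the first time that $l_t>2$, capped at $T$. Then
$$\mathbb E(1-l_\rho)^2\le2(1-\mathbb El_\rho)\le2\,\mathbb E\sum_{t<T}d(\theta_t)^2 .$$
Finally, $D_{\rm TV}=\mathbb E(1-l_T^2)_+\le2\,\mathbb E|1-l_\rho|$. ∎
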